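# Direct Trajectory Alignment Is Approximation Resistant, Even When a Perfect Policy Exists

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct trajectory alignment asks for a Markov policy that maximizes the probability of producing one of $M$ listed expert trajectories. Li, Liu and Yang showed that solving it exactly is NP-hard. This leaves open whether a good policy can be found in the most favorable case, where some policy stays inside the list with probability one.

We determine the best polynomial-time guarantee in this case, to first order in the exponent. With $A$ actions and horizon $H$, acting at random until the last step achieves probability $A^{-(H-1)}$, and copying one demonstration achieves $1/M$. We prove that both exponents are optimal. For fixed $A$ and $H$, it is NP-hard to distinguish optimum $1$ from optimum at most $A^{-(1-o(1))(H-1)}$, where the $o(1)$ term vanishes as either parameter grows. For every $\varepsilon>0$, it is also NP-hard to distinguish optimum $1$ from optimum at most $M^{-1+\varepsilon}$, even with two actions and deterministic transitions. Consequently, unless NP = RP, every efficient online learner has nearly maximal regret.

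## 1 Introduction

Demonstrations are often easier to supply than a reward function. Behavior cloning uses them one state at a time, so it can combine pieces of different demonstrations into a trajectory that no expert would produce. Li et al. [2025] therefore proposed *direct trajectory alignment*, which scores a policy by the probability that its whole trajectory belongs to a given expert set. Their main theorem states that the exact problem is NP-complete.

Exact hardness is compatible with very useful algorithms. It does not exclude a policy within $0.01$ of optimal. It also allows all the difficulty to come from long horizons, or from expert sets that no policy can follow reliably. We rule out each of these possibilities.

**Our Contributions**

- **Optimal hardness in the horizon and the number of actions.** Let $L=(H-1)\log_2 A$. For all fixed $A,H$ with $L$ large enough, it is NP-hard to distinguish optimum $1$ from optimum at most $2^{-L+O(L^{4/5})}$ (Theorem 1). A simple algorithm achieves $2^{-L}$. This is our main result.
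- **Optimal hardness in the size of the expert set.** It is NP-hard to distinguish optimum $1$ from optimum at most $M^{-1+\varepsilon}$ (Theorem 2). A simple algorithm achieves $1/M$.
- **A computational barrier to online learning.** Unless NP = RP, no polynomial-time learner beats either exponent on average over its episodes (Corollary 1).

**Related work** We discuss the alignment problem, general constraint satisfaction, and the sources of our techniques.

**Trajectory alignment** Li et al. [2025] reduce from independent set, giving each of $n$ vertices weight $1/(n+1)$, and point to the inapproximability of that problem. Together with Håstad [1999] and Zuckerman [2007], this route gives hardness of the ratio $M^{1-\varepsilon}$. It does not give instances of optimum one or of fixed horizon. Theorem 2 is a short further consequence of the Håstad–Zuckerman verifier, obtained by embedding the graph of Feige et al. [1996] in an MDP.

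**Constraint satisfaction** A two-prover game is an alignment instance with $H=2$. Minzer and Zheng [2024] obtain soundness $A^{-1+o(1)}$ for such games, with completeness close to one. Playing independent copies in succession gives soundness about $A^{-H/2}$. Theorem 1 doubles this exponent and has completeness exactly one.

Soundness close to $A^{-H}$ is known for unrestricted $H$-query verifiers [Håstad and Khot, 2005, Chan, 2016, Minzer and Zheng, 2025]. These results do not transfer directly. In an MDP the queries must be generated by a Markov process, and the policy sees everything that the process remembers. Drawing the states independently would preserve approximation ratios, but it would send the optimum to zero. The multilayered constructions of Karthik and Minzer [2026] bound the value between pairs of layers, whereas we need a sharp bound for entire paths.

**Matrix tests and completeness** Our one-step test belongs to the framework of the 2-to-2 Games Theorem [Khot et al., 2017, Dinur et al., 2018, Barak et al., 2019, Khot et al., 2023]. Following Minzer and Zheng, we obtain a sharp exponent from the inequality of Evra et al. [2024]. We take the affine-matrix formulation, the Fourier decoding on row slices, and the analysis of the advice game from OpenAI [2026], which builds on Khot and Safra [2013] and Khot et al. [2017]. We prove the versions we need and do not use the Unique Games Theorem.

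Two steps are specific to this paper. The first is an operator-norm bound that multiplies along a walk. The second removes the completeness error without lengthening the horizon. For general PCPs, Bafna and Vyas [2019] remove this error at the cost of additional queries.

## 2 Problem Formulation

An instance consists of a finite state set, a set of $A\ge2$ actions, a horizon $H\ge2$, a rational initial distribution $\mu$ and transition kernel $\mathbb P$, and a list $\mathcal T$ of $M$ distinct trajectories $\tau=(s_1,a_1,\dots,s_H,a_H)$. All of these are given explicitly. The value of a Markov policy $\pi=\{\pi_h\}_{h=1}^H$ is

$$J(\pi)=\sum_{\tau\in\mathcal T}p_\tau\prod_{h=1}^H\pi_h(a_h\mid s_h),\qquad p_\tau=\mu(s_1)\prod_{h=1}^{H-1}\mathbb P(s_{h+1}\mid s_h,a_h).$$

Write $\mathrm{OPT}=\max_\pi J(\pi)$. The instance is *perfectly alignable* if $\mathrm{OPT}=1$.

The function $J$ is affine in each distribution $\pi_h(\cdot\mid s)$. Fixing these distributions one at a time makes any policy deterministic, in polynomial time and without lowering its value. It therefore suffices to prove upper bounds for deterministic policies.

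**Notation** Logarithms have base two, and $O(\cdot)$ hides absolute constants. We write $1_S$ for an indicator, $\langle\cdot,\cdot\rangle$ for the unnormalized inner product, and $\|\cdot\|$ for the Euclidean or operator norm. In a reduction from 3SAT, YES and NO refer to satisfiable and unsatisfiable formulas. All hardness reductions are deterministic.

## 3 Hardness of Perfectly Alignable Instances

We begin with a test whose queries form a random walk.

**Definition 1 (Chain test).** *A chain test consists of a finite set $\Omega$ of points and $\Delta$ moves at each point. Each move has a destination in $\Omega$ and a set of allowed label pairs in $\mathbb F_2^\ell\times\mathbb F_2^\ell$. Given labelings $F_0,\dots,F_T:\Omega\to\mathbb F_2^\ell$, a walk of $T$ moves through $\omega_0,\dots,\omega_T$ passes if, for every $t\in\{1,\dots,T\}$, its $t$-th move allows $(F_{t-1}(\omega_{t-1}),F_t(\omega_t))$. A random walk starts uniformly and makes independent uniform moves.*

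**Proposition 1.** *There is an absolute constant $c_1$ with the following property. For all integers $\ell\ge c_1$ and $T\ge1$ and every $\eta>0$, there are a constant $\Delta$ and a polynomial-time reduction from 3SAT to chain tests such that:*

1. *In the YES case, there is a labeling $F$ under which all but an $\eta$ fraction of the points are safe. A point is safe if every walk of $T$ moves from it passes with $F_0=\dots=F_T=F$.*
2. *In the NO case, for all $F_0,\dots,F_T$, a random walk passes with probability at most $2^{-T(\ell-c_1\ell^{3/4})}$.*

**Remark.** Small soundness for one move does not imply part 2. A walk could enter a small satisfiable region and then pass every later check. We show that all such regions can be removed by deleting an arbitrarily small fraction of the points. The proof is in Appendix A.2.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds. Fix integers $A,H\ge2$ with $L=(H-1)\log A>c^5$. For instances with $A$ actions and horizon $H$, it is NP-hard to distinguish*

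$$\mathrm{OPT}=1\qquad\text{from}\qquad \mathrm{OPT}\le 2^{cL^{4/5}}A^{-(H-1)}.$$

**Remark.** The policy spells out labels along a random walk. To reach value exactly one, we let it leave the test at the start and enter one of a few *slots*. A slot must then spell out the name of the edge by which it was entered. A Markov policy can do this correctly for only one edge per slot, so few initial states can benefit. Expansion guarantees that the unsafe points can all be served. The proof is in Appendix A.3.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}\le M^{-1+\varepsilon}$. This holds with two actions and deterministic transitions, the horizon being part of the input.*

**Remark.** The proof is in Appendix A.4. It needs an explicit MDP, because the weights of a conflict graph cannot be rescaled freely. Recall that two trajectories conflict if they take different actions at a common state and time. A five-cycle with weights $0.45$ has no independent set of weight above $0.9$, yet no MDP realizes it.

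To see this, consider where the five trajectories first separate. If they separate at an action, the graph contains a spanning complete bipartite subgraph. If they separate at a state, there are exactly two branches, each of probability at most $0.55$. Two trajectories in the same branch cannot first differ at a state, so they conflict, and the graph contains a triangle.

## 4 Matching Guarantees with Known Model

Two elementary algorithms match the exponents in Theorems 1 and 2.

**Proposition 2.** *A deterministic policy of value at least $\max\{A^{-(H-1)},1/M\}\cdot\mathrm{OPT}$ can be computed in polynomial time.*

**Remark.** The proof is in Appendix A.5. Li et al. [2025] also give an exact algorithm when each expert trajectory has probability bounded below by a constant. In the instances of Theorem 2, the product of the transition probabilities along every expert trajectory is one. Their lower bound must therefore be read as including the factor $\mu(s_1)$.

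## 5 Regret Lower Bound with Unknown Model

An online learner plays Markov policies $\pi^1,\dots,\pi^K$ and has regret $\sum_{i=1}^K(\mathrm{OPT}-J(\pi^i))$. Li et al. [2025] obtain sublinear regret using an oracle for maximum-weight independent set. Without the oracle, almost the whole optimum is lost.

**Corollary 1.** *Assume NP $\ne$ RP. Let $\rho=M^{-1+\varepsilon}$ for a fixed $\varepsilon\in(0,1)$, or fix $A,H$ as in Theorem 1 and let $\rho=2^{1-L+cL^{4/5}}$. No randomized polynomial-time learner, playing polynomially many episodes $K$, has expected regret at most $(1-\rho)K$ on all perfectly alignable instances. This remains true if the learner is given the model.*

The proof is in Appendix A.5.

## 6 Conclusions and Future Work

A perfect policy can exist while no efficient algorithm improves on the exponents achieved by random play and by copying one demonstration. Stronger guarantees need structural assumptions, such as the tree structure studied by Li et al. [2025].

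Three questions remain. We do not claim that the term $L^{4/5}$ is optimal. The two theorems use different instances, so the joint dependence on $M$ and $H$ is undetermined. Finally, our removal of the completeness error uses action-dependent transitions, and we do not know whether Theorem 1 holds without them.

## References

- M. Bafna and N. Vyas. Imperfect gaps in Gap-ETH and PCPs. In *CCC*, 2019.
- B. Barak, P. Kothari, and D. Steurer. Small-set expansion in shortcode graph and the 2-to-2 conjecture. In *ITCS*, 2019.
- Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26, 2006.
- M. Capalbo, O. Reingold, S. Vadhan, and A. Wigderson. Randomness conductors and constant-degree lossless expanders. In *STOC*, 2002.
- S. O. Chan. Approximation resistance from pairwise-independent subgroups. *Journal of the ACM*, 63, 2016.
- I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54, 2007.
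- I. Dinur, S. Khot, G. Kindler, D. Minzer, and M. Safra. Towards a proof of the 2-to-1 games conjecture? In *STOC*, 2018.
- S. Evra, G. Kindler, and N. Lifshitz. Polynomial Bogolyubov for special linear groups via tensor rank. arXiv:2404.00641, 2024.
- U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43, 1996.
- J. Håstad. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Mathematica*, 182, 1999.
- J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48, 2001.
- J. Håstad and S. Khot. Query efficient PCPs with perfect completeness. *Theory of Computing*, 1, 2005.
- Karthik C. S. and D. Minzer. Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775, 2026.
- S. Khot, D. Minzer, and M. Safra. On independent sets, 2-to-2 games, and Grassmann graphs. In *STOC*, 2017.
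- S. Khot, D. Minzer, and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics*, 198, 2023.
- S. Khot and M. Safra. A two-prover one-round game with strong soundness. *Theory of Computing*, 9, 2013.
- Y. Li, E. Liu, and L. F. Yang. Trajectory graph learning: Aligning with long trajectories in reinforcement learning without reward design. In *NeurIPS*, 2025.
- D. Minzer and K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. In *STOC*, 2024.
- D. Minzer and K. Z. Zheng. Near optimal hardness of approximating $k$-CSP. arXiv:2510.23991, 2025.
- OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.
- R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27, 1998.
- D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 2007.

## A Technical Appendices

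### A.1 Results used without proof

**Fact 1** [Håstad, 2001, Raz, 1998]. For every $\xi>0$, 3SAT reduces in polynomial time to lists of three-variable linear equations over $\mathbb F_2$. In the YES case some assignment satisfies a $1-\xi$ fraction of the equations. In the NO case none satisfies more than $2/3$.

In the *equation–variable game*, one prover receives a uniform equation and returns one of its solutions. The other receives a uniform variable of that equation and returns a bit. They win if they agree on the variable. In the NO case this game has value at most $8/9$, and its $m$-fold parallel repetition has value at most $\kappa^m$ for an absolute constant $\kappa<1$.

For functions on binary matrices, put $\chi_\Theta(N)=(-1)^{\operatorname{tr}(\Theta^\top N)}$ and $\hat f(\Theta)=\mathbb E[f\chi_\Theta]$. A *restriction of order $j$* is a set

$$\{N:\ \Lambda N=\Lambda N_0,\ \ Nv=N_0v\ \text{ for all }v\in V\},\tag{1}$$

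where $\Lambda$ has $p$ linearly independent rows, $V$ is a subspace, and $p+\dim V=j$.

**Fact 2** [Evra et al., 2024, Theorem 1.14]. Suppose $f:\mathbb F_2^{\ell\times n}\to\{0,1\}$ has mean at most $\delta$ on every restriction of order $j$. For every power of two $t\ge4$,

$$\sum_{\operatorname{rank}\Theta=j}\hat f(\Theta)^2\le 2^{460j^2t}\,\delta^{1-2/t}\,\mathbb Ef.$$

**Fact 3** [standard; see Dinur, 2007, Section 2, adding loops and taking powers]. For every $\lambda>0$ there is $D_0$ such that, for every $n$, one can build in polynomial time a $D_0$-regular undirected multigraph on $n$ vertices whose random-walk matrix has all nontrivial eigenvalues in $[-\lambda,\lambda]$.

**Fact 4** [a weakening of Capalbo et al., 2002]. For every integer $t\ge2$ there are $D\le2^{O(\log^3t)}$ and $\eta>0$ with the following property. For every power of two $n\ge2^t$, one can build in time polynomial in $n$ a bipartite graph with $n$ left vertices of degree $D$ and $n/2^t$ right vertices. Every left set $I$ with $|I|\le\eta n$ has at least $|I|$ neighbors.

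**Fact 5** [Håstad, 1999; Zuckerman, 2007, proof of Theorem 1.1]. For every $\delta>0$, 3SAT has a PCP verifier with $R=O_\delta(\log n)$ random bits, completeness $1$, and soundness $2^{-(1-\delta)R}$. Each random string has at most $2^{\delta R}$ accepting views, which can be listed in polynomial time. A view specifies the values of the proof bits read.

### A.2 Proof of Proposition 1

**Parameters.** Let $d$ be the power of two in $[\ell^{1/4},2\ell^{1/4})$, and set

$$r=\lceil\ell/d\rceil,\qquad \delta=2^{d+1-\ell},\qquad \sigma=(d+1)2^{460d^3}\delta^{1-2/d}+2^{-\ell},\qquad \gamma=\frac{2^{-\ell(T+1)}}{T+1}.$$

Then $2^{-\ell}\le\sigma\le2^{-\ell+O(\ell^{3/4})}$. Take $D_0$ from Fact 3 with $\lambda=2^{-\ell}$. Lemma 1 below fixes an integer $k$ depending only on $\ell$ and $\gamma$. Put $\Delta=D_0^2\,2^{r(\ell+2k)}$. Finally, apply Fact 1 with $\xi=\eta/(kT\Delta^T)$. Choosing $\xi$ after $\Delta$ is what will make most points safe.

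**Points and classes.** A point is $\omega=(U,Z)$, where $U=(e_1,\dots,e_k)$ is a tuple of equations from the list and $Z\in\mathbb F_2^{\ell\times2k}$. Write $e_i$ as $x_{i1}+x_{i2}+x_{i3}=b_i$, and let $Z_i=(\alpha_i,\alpha_i')$ be the $i$-th pair of columns of $Z$. This pair represents the vector-valued form $\alpha_ix_{i1}+\alpha_i'x_{i2}$. Position $i$ receives a *token* from the following table, where $\alpha\neq0$.

| $Z_i$ | Token | Value under an assignment |
|---|---|---|
| $(0,0)$ | blank | $0$ |
| $(\alpha,0)$ | $(x_{i1},\alpha)$ | $\alpha x_{i1}$ |
| $(0,\alpha)$ | $(x_{i2},\alpha)$ | $\alpha x_{i2}$ |
| $(\alpha,\alpha)$ | $(x_{i3},\alpha)$ | $\alpha x_{i3}$ |
| rank two | $(e_i,Z_i)$ | $\alpha_ix_{i1}+\alpha_i'x_{i2}$ |

A token $(x,\alpha)$ names a variable and does not record its equation. Two points are in the same *class* if they have the same sequence of tokens. Define the offset

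$$o(\omega)=\sum_{i:\,\alpha_i=\alpha_i'}b_i\alpha_i.$$

Place an expander from Fact 3 on each class.

**Moves.** A move from $\omega$ has three parts:

1. Follow an expander edge to a point $\omega^-=(U,Z)$.
2. Choose $B\in\mathbb F_2^{\ell\times r}$ and $B'\in\mathbb F_2^{r\times2k}$, and go to $\omega^+=(U,Z+BB')$.
3. Follow an expander edge to the destination $\omega'$.

The move allows the label pair $(w,w')$ if $w+w'+o(\omega^-)+o(\omega^+)$ is in the column space of $B$. There are $\Delta$ moves at each point, and the construction takes polynomial time. The transition matrix of a random move is symmetric, so each point of a random walk is uniform.

**Completeness.** Take the assignment from Fact 1, and let $F(\omega)$ be the sum of the values of the tokens of $\omega$. This is constant on classes. If the assignment satisfies every equation of $U$, then

$$F(U,Z)+o(U,Z)=Zy,$$

where $y$ lists the values of $x_{i1},x_{i2}$ for $i\le k$. The quantity checked by a move through $U$ is then $BB'y$, so the move passes.

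A random walk therefore fails with probability at most $Tk\xi$. From an unsafe point it fails with probability at least $\Delta^{-T}$. The fraction of unsafe points is at most $\Delta^TTk\xi=\eta$.

**Soundness.** Assume the NO case. Identify a labeled point $((U,Z),w)$ with the pair $(U,N)$, where

$$N=[\,Z\mid w+o(U,Z)\,]\in\mathbb F_2^{\ell\times(2k+1)}.$$

Define three symmetric stochastic operators on labeled points:

- $\mathsf G$ takes a random expander step and keeps the label.
- $\mathsf C$ goes to a uniform point in the same class and keeps the label.
- $\mathsf R$ keeps $U$ and adds $B[B'\mid u]$ to $N$, with $B$, $B'$ and $u\in\mathbb F_2^r$ uniform.

We have $\|\mathsf G-\mathsf C\|\le2^{-\ell}$. The operator $\mathsf R$ adds $r$ independent outer products of uniform vectors. For each $U$, its eigenvalue on $\chi_\Theta$ is therefore $2^{-r\operatorname{rank}\Theta}$. In particular, $\mathsf R$ and $\mathsf P=\mathsf{GRG}$ are positive semidefinite.

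A *selection* is a set of labeled points with at most one label at each point. It is *consistent* if the membership of $(\omega,w)$ depends only on $w$ and the class of $\omega$.

**Lemma 1.** *If $k$ is large enough in terms of $\ell$ and $\gamma$, every consistent selection $S$ satisfies*

$$\langle1_S,\mathsf R1_S\rangle\le\sigma|S|+\gamma|\Omega|.$$

*Proof.* Let $S_U=\{N:(U,N)\in S\}$. Call a restriction of order at most $d$ *heavy for $U$* if $S_U$ has density above $\delta$ in it. Let $S^\circ$ be the set of $(U,N)\in S$ such that $N$ lies in a restriction that is heavy for $U$.

**Step 1: Points outside heavy restrictions.** Fix $U$, and let $f$ indicate the matrices $N$ with $(U,N)\in S\setminus S^\circ$. Its mean is at most $\delta$ on every restriction of order at most $d$, since it vanishes on the heavy ones.

Apply Fact 2 with $t=d$ at ranks $1,\dots,d$. At rank zero use $\hat f(0)^2\le\delta\,\mathbb Ef$. At ranks above $d$, the eigenvalues of $\mathsf R$ are at most $2^{-rd}\le2^{-\ell}$. These bounds and Parseval's identity give $\mathbb E[f\cdot\mathsf Rf]\le\sigma\,\mathbb Ef$. Since $\mathsf R$ is symmetric and stochastic,

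$$\langle1_S,\mathsf R1_S\rangle\le\sigma|S|+2|S^\circ|.$$

It remains to rule out $|S^\circ|>\gamma|\Omega|/2$. Suppose this inequality holds.

**Step 2: Large Fourier coefficients.** There are at most $2^{d\ell+1}$ choices of $\Lambda$ in a restriction of order at most $d$, and there are $2^\ell|\Omega|$ pairs $(U,N)$. So we can fix one $\Lambda$, with $p\le d$ rows, such that the following event has probability at least $\nu=\gamma2^{-(d+1)\ell-2}$ for uniform $(U,N)$: the slice $\{N':\Lambda N'=\Lambda N\}$ contains a restriction (1) that uses this $\Lambda$ and is heavy for $U$. In that event call $(U,\Lambda N)$ *good*.

Complete $\Lambda$ to an invertible matrix with additional rows $\Lambda'$. Then $\Lambda'N$ parametrizes each slice. On a good slice, let $f$ be the indicator of $S_U$ in these coordinates, and choose a heavy restriction with data $V,N_0$. The density of $S_U$ in that restriction is

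$$\sum_{\Theta:\ \text{all rows in }V}\hat f(\Theta)\chi_\Theta(\Lambda'N_0)>\delta.\tag{2}$$

Let $V_0$ consist of the vectors of $V$ whose last entry is zero. The restriction defined by $V_0$ is invariant under adding any vector of $\ker\Lambda$ to the last column. Since $S$ is a selection, $S_U$ has density at most $2^{p-\ell}\le\delta/2$ there.

Subtract the sum for $V_0$ from (2). At most $2^{d\ell}$ terms remain, and their sum exceeds $\delta/2$. Hence some $\Theta$ has a row ending in $1$ and satisfies

$$|\hat f(\Theta)|\ge\theta:=\delta2^{-d\ell-1}.$$

Fix one such $\Theta$ for every good pair. Define

$$\zeta(U,N)=\operatorname{sign}(\hat f(\Theta))\,1_{S_U}(N)\,\chi_\Theta(\Lambda'N)$$

if $(U,\Lambda N)$ is good, and $\zeta(U,N)=0$ otherwise. Then $|\zeta|\le1$, and $\mathbb E\zeta\ge\nu\theta$ for uniform $(U,N)$.

**Step 3: A game with advice.** Draw $U$ uniformly. Form $U'$ by *shortening* each position independently with probability $\beta=k^{-2/3}$, which replaces its equation by a uniformly chosen one of its three variables.

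An answer for $U$ is a vector $y\in\mathbb F_2^{2k}$, which specifies a solution of each equation by its first two bits. An answer $y'$ for $U'$ has two bits for each remaining equation and one bit for each shortened position. Let $Q$ be the matrix that takes $(y,1)$ to the induced vector $(y',1)$. It preserves the last coordinate of every vector.

Draw a uniform matrix $Y$ with $\ell$ rows and one column per coordinate of $(y',1)$, and put $N=YQ$. The first prover receives $(U,\Lambda N)$, and the second receives $(U',\Lambda Y)$. They win if their answers satisfy $Q(y,1)=(y',1)$. We need three properties of this game.

*(a) Whether $YQ\in S_U$ depends only on $(U',Y)$.* At a shortened position with column $\alpha$ in $Y$, the block of $N$ is $(\alpha,0)$, $(0,\alpha)$ or $(\alpha,\alpha)$. Its token is determined by $\alpha$ and the retained variable. In the third case, $b_i\alpha$ is added both to the last column of $N$ and to the offset, so it cancels in the label. At unshortened positions, the token and offset term can be read from $(U',Y)$. Thus $(U',Y)$ determines the class and the label, and (a) follows from consistency. Write $S_{U'}$ for the resulting set of matrices $Y$.

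*(b) The law of $(U,N)$ tends to uniform in total variation as $k\to\infty$, at a rate depending only on $\ell$.* Given $U$, the $k$ blocks of $N$ are independent, and the last column is uniform and independent of them. With probability $1-\beta$ a block is uniform. Otherwise it is drawn from a law of density at most $2^\ell$ relative to uniform. Its $\chi^2$-divergence from uniform is thus at most $2^\ell\beta^2$. The total divergence is at most $(1+2^\ell k^{-4/3})^k-1$, which tends to zero.

*(c) The value of the game is at most $\exp(-(1-\kappa)2^{-d}k^{1/3})$.* Call a position *clean* if it is shortened and its column of $\Lambda Y$ is zero. Positions are clean independently with probability $\beta2^{-p}$. Condition on the set of clean positions, on the equations and shortening choices at all other positions, and on $\Lambda Y$.

Clean positions contribute nothing to $\Lambda YQ$, so both advice matrices are now fixed. The clean positions still hold independent question pairs from the equation–variable game, and the provers must win all of them. By Fact 1, the value is at most

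$$\mathbb E\,\kappa^{\#\text{clean}}=(1-(1-\kappa)\beta2^{-p})^k,$$

which proves (c).

**Step 4: Decoding.** On a good input, the first prover takes the first row of $\Theta$ that ends in $1$ as $(y,1)$. The second prover forms the indicator $f'$ of $S_{U'}$ on the slice given by its advice, as a function of $\Lambda'Y$. It samples $\Theta'$ with probability $\hat f'(\Theta')^2$, and takes the first row of $\Theta'$ that ends in $1$ as $(y',1)$. These probabilities sum to at most one. In all remaining cases the provers answer arbitrarily.

The provers win whenever the first input is good and $\Theta'=\Theta Q^\top$. Condition on $U,U',Q$ and $\Lambda Y$. This fixes $\Lambda N$, and hence $\Theta$, while $\Lambda'Y$ remains uniform. Also,

$$\chi_\Theta(\Lambda'YQ)=\chi_{\Theta Q^\top}(\Lambda'Y).$$

By (a), the conditional mean of $\zeta$ on a good input is $\pm\hat f'(\Theta Q^\top)$. By Jensen's inequality and (b), the winning probability for large $k$ is at least

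$$\mathbb E\big[1_{\text{good}}\,\hat f'(\Theta Q^\top)^2\big]\ge(\mathbb E\zeta)^2\ge(\nu\theta/2)^2.$$

This positive number depends only on $\ell$ and $\gamma$, which contradicts (c) for large $k$. $\square$

The next lemma moves the additive error into one small set, chosen independently of the labelings.

**Lemma 2.** *There is $X\subseteq\Omega$ with $|X|\le\gamma|\Omega|/\sigma$ such that all selections $S,S'$ on points outside $X$, consistent or not, satisfy*

$$\langle1_S,\mathsf P1_{S'}\rangle\le4\sigma\sqrt{|S||S'|}.$$

*Proof.* Choose a consistent selection $S^*$ maximizing

$$\Phi(S)=\langle1_S,\mathsf R1_S\rangle-2\sigma|S|.$$

Let $X$ be the set of points that it labels, which is a union of classes. Since $\Phi(S^*)\ge\Phi(\emptyset)=0$, Lemma 1 gives $\sigma|X|\le\gamma|\Omega|$.

If $S$ is consistent and avoids $X$, then $S\cup S^*$ is a consistent selection. The entries of $\mathsf R$ are nonnegative, so $\Phi(S\cup S^*)\ge\Phi(S)+\Phi(S^*)$. Maximality gives $\Phi(S)\le0$.

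Now let $S$ be any selection avoiding $X$. Pick a uniform representative in each class, and copy its label, or its lack of a label, to the whole class. This gives a random consistent selection $\tilde S$ avoiding $X$, with $\mathbb E1_{\tilde S}=\mathsf C1_S$ and $\mathbb E|\tilde S|=|S|$. The quadratic form of $\mathsf R$ is convex, so

$$\langle1_S,\mathsf{CRC}1_S\rangle\le\mathbb E\langle1_{\tilde S},\mathsf R1_{\tilde S}\rangle\le2\sigma|S|.$$

Since $\|\mathsf P-\mathsf{CRC}\|\le2^{1-\ell}\le2\sigma$, we obtain $\langle1_S,\mathsf P1_S\rangle\le4\sigma|S|$. The Cauchy–Schwarz inequality for the positive semidefinite operator $\mathsf P$ finishes the proof. $\square$

Fix labelings $F_0,\dots,F_T$. For $\omega,\omega'\notin X$, let $\mathsf W_t(\omega,\omega')$ be the probability that a random move from $\omega$ ends at $\omega'$ and allows $(F_{t-1}(\omega),F_t(\omega'))$. Set all other entries to zero.

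**Lemma 3.** $\|\mathsf W_t\|\le2^{-\ell+O(\ell^{3/4})}$.

*Proof.* A step of $\mathsf P$ from $(\omega,w)$ makes a random move and changes the label to $w+o(\omega^-)+o(\omega^+)+Bu$, with $u$ uniform. Each allowed new label arises with probability at least $2^{-r}$. Therefore

$$\mathsf W_t(\omega,\omega')\le2^r\,\mathsf P\big((\omega,F_{t-1}(\omega)),(\omega',F_t(\omega'))\big).$$

With $\sigma'=2^{r+2}\sigma$, Lemma 2 gives $\langle1_I,\mathsf W_t1_{I'}\rangle\le\sigma'\sqrt{|I||I'|}$ for all $I,I'\subseteq\Omega$.

We pass from sets to vectors by a dyadic decomposition, as in Bilu and Linial [2006]. Since $\mathsf W_t$ is nonnegative, it suffices to bound $\langle\phi,\mathsf W_t\psi\rangle$ for nonnegative unit vectors. For $i,j\in\mathbb Z$, let

$$I_i=\{2^{i-1}<\phi\le2^i\},\qquad I'_j=\{2^{j-1}<\psi\le2^j\}.$$

Both $\sum_i4^i|I_i|$ and $\sum_j4^j|I'_j|$ are at most $4$. By Cauchy–Schwarz, the pairs with $|i-j|\le\ell$ contribute at most

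$$\sigma'\sum_{|i-j|\le\ell}2^{i+j}\sqrt{|I_i||I'_j|}\le4(2\ell+1)\sigma'.$$

On every other pair, $\phi(\omega)\psi(\omega')\le2^{-\ell}(\phi(\omega)^2+\psi(\omega')^2)$. The row and column sums of $\mathsf W_t$ are at most one, so these pairs contribute at most $2^{1-\ell}$. The claim follows because $r=O(\ell^{3/4})$. $\square$

A random walk visits $X$ with probability at most $(T+1)\gamma/\sigma\le2^{-\ell T}$. The probability that it avoids $X$ and passes is

$$\frac1{|\Omega|}\langle1_\Omega,\mathsf W_1\cdots\mathsf W_T1_\Omega\rangle\le\prod_{t=1}^T\|\mathsf W_t\|.$$

Adding these bounds and applying Lemma 3 proves Proposition 1. $\square$

### A.3 Proof of Theorem 1

**Parameters.** Set

$$g=\lceil L^{4/5}/\log A\rceil,\qquad \ell=\lfloor g\log A\rfloor-1,\qquad T=\lfloor H/g\rfloor-1.$$

Then $\ell\ge L^{4/5}-2$. Since $Tg\le H-1$, we have $T\ell\le L$ and $T\le L^{1/5}$. Moreover, $Tg\ge H-1-2(g-1)$ and $(g-1)\log A\le L^{4/5}$. Hence

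$$T\ell\ge L-2L^{4/5}-2T\ge L-4L^{4/5},\qquad T\ell^{3/4}\le L\ell^{-1/4}=O(L^{4/5}).\tag{3}$$

Take $D$ and $\eta$ from Fact 4 with $t=T\ell$. If $L$ exceeds a suitable absolute constant, then $T\ge1$, $\ell\ge c_1$ and $D\le2^\ell$. Apply Proposition 1 with these $\ell,T,\eta$. By taking disjoint copies of the test, assume $|\Omega|\ge2^{T\ell}$.

**Slots.** Apply Fact 4 with $n$ the least power of two that is at least $|\Omega|$. Keep $|\Omega|$ left vertices and identify them with $\Omega$. Split each right vertex into as few pieces as possible with at most $2^{T\ell}$ edges each, and call the pieces *slots*. Their number is at most

$$(n+D|\Omega|)2^{-T\ell}\le(D+2)2^{-T\ell}|\Omega|.\tag{4}$$

Splitting cannot shrink neighborhoods. By Hall's theorem, every set of at most $\eta|\Omega|$ points can be matched to distinct slots. Since $2^{T\ell}\le A^{H-g}$, we can give the edges at each slot distinct *names*, each a word of $H-g$ actions.

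**The MDP.** There are $A^g\ge2^{\ell+1}\ge2^\ell+D$ words of $g$ actions. Reserve $2^\ell$ of them to encode labels and another $D$ to encode the edges from a point to its slots.

Every state includes the time step, so one kernel describes all the transitions. The episode starts at a uniform point $\omega_0$. For the first $g$ steps, the state records $\omega_0$ and the actions taken so far. The resulting word selects one of three branches.

- **Test branch.** If the word is a label, the environment makes a random move to $\omega_1$. The state holds only $\omega_1$ and the time for $g$ steps, regardless of the actions. Another random move leads to $\omega_2$, and so on through $\omega_T$. Any remaining steps are spent in a sink.
- **Slot branch.** If the word encodes an edge, the environment follows it. For the remaining $H-g$ steps, the state holds only the slot and the time.
- **Failure branch.** Any other word leads to a separate sink.

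**The expert set.** We list only trajectories with $p_\tau>0$. A trajectory in the test branch is listed if three conditions hold:

- Its $T+1$ words encode labels $w_0,\dots,w_T$.
- For each $t$, every move from $\omega_{t-1}$ with destination $\omega_t$ allows $(w_{t-1},w_t)$.
- It uses a fixed default action in the sink.

We quantify over all moves because the trajectory does not record which move was taken. A trajectory in the slot branch is listed if its last $H-g$ actions spell the name of the edge used. Nothing in the failure branch is listed. There are at most $|\Omega|(\Delta^TA^H+D)$ listed trajectories, so the reduction takes polynomial time for fixed $A,H$.

**Completeness.** Take $F$ from Proposition 1 and match the unsafe points to distinct slots. Define a Markov policy as follows.

- At a safe initial point, and at every later point of the test branch, spell the label given by $F$.
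- At an unsafe initial point, select its matching edge.
- At a matched slot, spell the name of its matching edge.
- Everywhere else, take the default action.

From a safe initial point every walk passes, including all walks that use parallel moves between the same points. So every resulting trajectory is listed. From an unsafe initial point, the slot spells the correct name. Thus $\mathrm{OPT}=1$.

**Soundness.** Fix a deterministic Markov policy. Its word in block $t$ of the test branch depends only on $\omega_t$. This defines a labeling $F_t$, completed arbitrarily where the word is not a label. A listed trajectory in this branch can occur only if the underlying random walk passes under $F_0,\dots,F_T$.

The policy spells one fixed word at each slot. At most one edge at that slot has this name, so each slot serves at most one initial point. By Proposition 1, (3) and (4),

$$\mathrm{OPT}\le2^{-T\ell+c_1T\ell^{3/4}}+(D+2)2^{-T\ell}\le2^{-L+O(L^{4/5})},$$

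where we used $\log D=O(\log^3L)$. Taking $c$ large enough proves the theorem. $\square$

### A.4 Proof of Theorem 2

Apply Fact 5 with $\delta=\varepsilon/2$. We may assume that every random string has an accepting view, since otherwise the formula is unsatisfiable and we can output a fixed NO instance. Let $\mathcal V$ be the set of pairs consisting of a random string and one of its accepting views. We construct one trajectory $\tau_v$ for each $v\in\mathcal V$, so $M\le2^{(1+\delta)R}$.

The initial state is a uniform random string. The first $\lceil\delta R\rceil$ actions descend a binary tree belonging to that string, with a distinct leaf for each accepting view. From its leaf, $\tau_v$ follows a track of private states using action $0$.

For each pair $\{v,v'\}$ whose views disagree on a proof bit, reserve two consecutive time steps. At the first, all trajectories are at private states. At the second, $\tau_v$ and $\tau_{v'}$ visit a new common state, while the other trajectories remain at private states. At the common state, $\tau_v$ takes action $0$, which leads back to the track of $v$. The trajectory $\tau_{v'}$ takes action $1$, which leads back to the track of $v'$. All unspecified actions lead to a sink. The horizon and the number of states are polynomial.

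All transitions are deterministic, and $p_{\tau_v}=2^{-R}$. Distinct views of the same string disagree on a bit. Hence two trajectories conflict exactly when their views disagree. A set of trajectories can therefore be followed by one deterministic policy exactly when their views extend to one proof string.

It follows that $\mathrm{OPT}$ equals the verifier's maximum acceptance probability. This is $1$ in the YES case. In the NO case it is at most

$$2^{-(1-\delta)R}\le M^{-(1-\delta)/(1+\delta)}\le M^{-1+\varepsilon}.\qquad\square$$

### A.5 Proofs of Proposition 2 and Corollary 1

*Proof of Proposition 2.* A policy that follows a trajectory with largest $p_\tau$ has value at least $\max_\tau p_\tau\ge\mathrm{OPT}/M$.

For the other bound, let $q(s,a)$ be the sum of $p_\tau$ over listed trajectories ending in $(s,a)$. Every deterministic policy has value at most $\sum_s\max_aq(s,a)$. Now act uniformly for $H-1$ steps, and take an action maximizing $q(s,\cdot)$ at the last step. This policy has value

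$$A^{-(H-1)}\sum_s\max_aq(s,a)\ge A^{-(H-1)}\,\mathrm{OPT}.$$

Make it deterministic as in Section 2, and return the better of the two policies. $\square$

*Proof of Corollary 1.* Use Theorem 1, or Theorem 2 with $\varepsilon/2$. The NO instances then have optimum at most $\rho/2$, apart from instances of bounded $M$, which can be solved by enumeration.

Suppose the learner exists. Simulate it for its polynomial time bound and compute the exact value of each policy it plays. On a YES instance, the policy of a uniformly chosen episode has expected value at least $\rho$. Since values are at most one, its value exceeds $\rho/2$ with probability at least $\rho/2$. On a NO instance this never happens. Repeating the simulation $O(1/\rho)$ times puts 3SAT in RP. $\square$
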